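\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{latexsym,amsmath,amsfonts}
\usepackage{cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Consensus reaching in independently switching hybrid
  metric-topological swarms: a short proof by symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the hybrid metric-topological model of swarming, each of $N$ agents aligns
with at most $k$ nearest neighbors within a distance $R$. Shang and Bouffanais
considered the noiseless linear dynamics in which the network is redrawn
independently at each unit of time, from uniform positions at unit density.
Their main theorem states that consensus is reached with probability at least
$1-e^{-\pi R^2}$ as $N\to\infty$. Here, we give a short, self-contained proof
that in this model the probability is one for all $N\ge2$, $k\ge1$ and $R>0$.
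The proof consists of one quadratic identity, forced by the symmetry between
agents, and a telescoping sum. It involves neither the connectivity of the
network nor the ergodic theory of matrix products. The same identity gives a
mean-square rate of convergence which, at fixed $R$, is uniform in $k$ and
does not vanish as $N\to\infty$.
\end{abstract}

\section{Introduction}

Flocks of birds, schools of fish and groups of robots can settle on a common
direction of travel although each member observes only a few
others~\cite{vicsek12}. Models of this phenomenon differ in how those few are
selected. A metric rule takes all agents within a given
radius~\cite{vicsek95}, whereas a topological rule takes a given number of
nearest agents~\cite{ballerini08}. Shang \& Bouffanais~\cite{shang14} imposed
both constraints, allowing at most $k$ neighbors within a radius $R$. Their
main result, Theorem~A of Ref.~\cite{shang14}, concerns noiseless linear
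alignment on a network that is resampled independently at each unit of time.
It bounds the probability of consensus in large swarms from below by
$1-e^{-\pi R^2}$. The argument given there reduces to $k=1$, shows that every
link recurs infinitely often, sorts the headings, argues that each of them
converges, and identifies the limits by contradiction.

Two general approaches to consensus on random networks also bear on this
problem. The first relies on the ergodicity of matrix products. Tahbaz-Salehi
\& Jadbabaie~\cite{tahbaz08} proved that independent, identically distributed
stochastic matrices with positive diagonals yield consensus almost surely if
and only if the second largest eigenvalue modulus of their mean is less than
one; see also Refs.~\cite{wu06,porfiri07,fagnani08}. This criterion applies to
the matrices $A_m$ of Sec.~\ref{sec:consensus}, so almost sure consensus in
the hybrid model can already be deduced from the literature. A complete proof
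along these lines must show that, with positive probability, the influence of
some agent spreads to the whole swarm. It must then turn this event into a
contraction through a coefficient of ergodicity, and make it recur by the
Borel--Cantelli lemma.

The second approach relies on quadratic functions, and is the closest to ours.
Hatano \& Mesbahi~\cite{hatano05} used it for undirected Erd\H{o}s--R\'enyi
networks, where the average state is conserved. Touri \&
Nedi\'c~\cite{touri11,touri14} developed it for directed networks. Our
identity~\eqref{eq:key} is a special case of their formula for the decrease of
a quadratic comparison function, and our estimate~\eqref{eq:c} is an instance
of their feedback property. To pass from there to consensus in their general
setting, they use supermartingale convergence and an analysis of the flow
across the cuts of the network. Symmetry between agents has also been used
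before, to compute convergence rates and variances in models where the links,
or the neighborhoods of different agents, are drawn
independently~\cite{preciado09,abaid11,abaid12,hale16}. The hybrid network
lacks that independence.

Here, we combine the quadratic function with the symmetry to obtain a proof of
the theorem of Shang \& Bouffanais, in their independently switching model and
with probability one, that needs none of those further steps. Symmetry
determines the expected decrease of the squared norm of the headings up to a
single constant. That constant need not be computed, and one link suffices to
make it positive. Our contribution is this shortcut; no result from the works
above is used. We then show that $1-e^{-\pi R^2}$ controls the mean-square
speed of convergence in large swarms.

\section{Consensus under the hybrid interaction distance}
\label{sec:consensus}

Fix integers $N\ge2$ and $k\ge1$ and a radius $R>0$. Place agents
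$1,\dots,N$ independently and uniformly in a square of side $\sqrt N$. Draw a
link $i\to j$ when $j\ne i$ is among the $k$ agents nearest to $i$ and lies
within distance $R$ of it; ties have probability zero. This defines the random
digraph $G(N,k,R)$.

Let $G_1,G_2,\dots$ be independent copies of $G(N,k,R)$, and let the network
at time $t\in[m-1,m)$ be $G_m$. This is the model of Ref.~\cite{shang14},
where the independence is spelled out just after the proof of Theorem~A. The
headings $\Theta(t)=[\theta_1(t),\dots,\theta_N(t)]^T\in\mathbb{R}^N$ are
continuous in $t$ and obey
\begin{equation}\label{eq:system}
  \dot\Theta(t)=\mathrm{diag}(1/k_1,\dots,1/k_N)(-L(t))\Theta(t),
\end{equation}
where $k_i$ is the current outdegree of agent $i$ and $L(t)$ is the outdegree
Laplacian. In other words,
$\dot\theta_i=\sum_{j:\,i\to j}(\theta_j-\theta_i)/k_i$, the empty sum being
zero when $k_i=0$. The system \emph{reaches a consensus} if, for every
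$\Theta(0)$, all the $\theta_i(t)$ converge to a common limit as $t\to\infty$.

A matrix is called stochastic if it has nonnegative entries and fixes
$\one=(1,\dots,1)^T$. To the network we attach the stochastic matrix $W$ with
$W_{ij}=1/k_i$ if $i\to j$, $W_{ii}=1$ if $k_i=0$, and all other entries zero.
If $W_m$ is the matrix attached to $G_m$, Eq.~\eqref{eq:system} reads
$\dot\Theta=(W_m-I)\Theta$ on $[m-1,m)$.

We need only two properties of $G(N,k,R)$. First, its law is unchanged when
the agents are relabeled. Second, the probability $q_N$ that $k_1\ge1$ is
positive, since agents $1$ and $2$ may fall within distance $R$ of each other.
As $\sum_{j\ne1}W_{1j}$ is the indicator of $\{k_1\ge1\}$, these properties
give
\begin{equation}\label{eq:mean}
  \E W_{ij}=\frac{q_N}{N-1}>0\qquad(i\ne j).
\end{equation}
We write $\|x\|$ for the Euclidean norm and measure disagreement by
\[
  V(x)=\sum_{i<j}(x_i-x_j)^2 .
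\]

\smallskip
\noindent\textbf{Theorem A.}\quad{\itshape Let $N\ge2$, $k\ge1$ and $R>0$, and
let $G_1,G_2,\dots$ be independent copies of $G(N,k,R)$. Then the switching
system~\eqref{eq:system} reaches a consensus with probability one. In
particular, it does so with probability at least $1-e^{-\pi R^2}$ as
$N\to\infty$.}

\smallskip
\noindent\textbf{Proof.} For $s\ge0$, the matrix
\begin{equation}\label{eq:exp}
  e^{s(W-I)}=e^{-s}\sum_{n\ge0}\frac{s^n}{n!}\,W^n
\end{equation}
is stochastic. Later headings are therefore averages of earlier ones, and the
intervals $[\min_i\theta_i(t),\max_i\theta_i(t)]$ are nested. They shrink to a
point, which is consensus, as soon as $V(\Theta(m))\to0$ along the integers.
By linearity, it suffices to prove that this holds almost surely for each
fixed $\Theta(0)$, and to apply the result to the $N$ vectors of a basis.

Set $A=e^{W-I}$. Relabeling the agents conjugates $A$ by a permutation matrix
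and preserves its law. Hence the diagonal entries of $\E[A^TA]$ are all equal,
and its off-diagonal entries all equal one number $c$. In the quadratic form
$\E\|Ax\|^2+cV(x)$ the cross terms $\pm2c\,x_ix_j$ cancel, so this form is a
multiple of $\|x\|^2$. Taking $x=\one$ shows that the multiple is $1$. Thus
\begin{equation}\label{eq:key}
  \E\|Ax\|^2=\|x\|^2-c\,V(x)\qquad\text{for all }x\in\mathbb{R}^N .
\end{equation}
Moreover, $A\ge(I+W)/e$ entrywise by Eq.~\eqref{eq:exp}, whence
\begin{equation}\label{eq:c}
  c=\E\sum_iA_{i1}A_{i2}\ge\E[A_{11}A_{12}]\ge e^{-2}\,\E W_{12}>0 .
\end{equation}

Now $\Theta(m)=A_m\Theta(m-1)$, where $A_m=e^{W_m-I}$ is a copy of $A$
independent of $\Theta(m-1)$. By Eq.~\eqref{eq:key},
\[
  c\,\E\sum_{m\ge0}V(\Theta(m))
  =\sum_{m\ge0}\Bigl(\E\|\Theta(m)\|^2-\E\|\Theta(m+1)\|^2\Bigr)
  \le\|\Theta(0)\|^2 .
\]
The series $\sum_mV(\Theta(m))$ is thus almost surely finite, and its terms
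tend to zero. $\Box$

\medskip
The geometry entered only through the two properties stated before
Eq.~\eqref{eq:mean}. The proof therefore applies unchanged to independent
copies of any random digraph that is invariant in law under relabeling and has
a link with positive probability. This covers periodic boundary conditions and
other dimensions. It also covers the reading of Eq.~\eqref{eq:system} in which
each $G_m$ is conditioned to have $k_i\ge1$ for all $i$.

The second theorem of Ref.~\cite{shang14} lets the speeds vary as well. The
velocities $(v_i^x,v_i^y)$ are collected in
$\Gamma=[v_1^x,\dots,v_N^x,v_1^y,\dots,v_N^y]^T$, which evolves by
\begin{equation}\label{eq:velocity}
  \dot\Gamma(t)=\bigl(I_2\otimes
  \mathrm{diag}(1/k_1,\dots,1/k_N)(-L(t))\bigr)\Gamma(t).
\end{equation}

\smallskip
\noindent\textbf{Theorem B.}\quad{\itshape Under the assumptions of Theorem~A,
with probability one and for every $\Gamma(0)$, all the velocities in the
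system~\eqref{eq:velocity} converge to a common vector.}

\smallskip
\noindent\textbf{Proof.} Each half of $\Gamma$ solves Eq.~\eqref{eq:system},
so Theorem~A applies to it. $\Box$

\section{Speed of consensus and the metric radius}\label{sec:speed}

Since consensus is almost sure, one may ask what role is left for the quantity
$1-e^{-\pi R^2}$. The answer, which is not needed for Theorems~A and~B, comes
from the same symmetry. Note that $q_N$ is the probability that some other
agent lies within distance $R$ of agent~$1$, and so does not depend on $k$.

\smallskip
\noindent\textbf{Theorem C.}\quad{\itshape Under the assumptions of Theorem~A
with $N\ge3$, for every fixed $\Theta(0)$ and every integer $m\ge1$,
\begin{equation}\label{eq:rate}
  (1-q_N)^{2m}\,V(\Theta(0))\le\E V(\Theta(m))
  \le\Bigl(1-\frac{q_N}{4}\Bigr)^{m}V(\Theta(0)).
\end{equation}
For fixed $R$, we have $q_N\to1-e^{-\pi R^2}$ as $N\to\infty$.}

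\smallskip
\noindent\textbf{Proof.} By independence, it suffices to prove
Eq.~\eqref{eq:rate} for $m=1$ and an arbitrary $\Theta(0)=x$. Adding a
multiple of $\one$ to $x$ changes neither $V(x)$ nor $V(Ax)$, so we may assume
$\sum_ix_i=0$. Since $V(y)=N\|y\|^2-(\sum_iy_i)^2$ for every $y$,
Eq.~\eqref{eq:key} gives
\[
  \E V(Ax)\le N\,\E\|Ax\|^2=(1-Nc)V(x).
\]
Keeping both terms $i=1,2$ in Eq.~\eqref{eq:c} and using Eq.~\eqref{eq:mean},
we find $Nc\ge2e^{-2}q_N\ge q_N/4$. This is the upper bound.

For the lower bound, symmetry and $A\one=\one$ give
$\E A=(1-Nb)I+b\one\one^T$ with $(N-1)b=\E[1-A_{11}]$. We have $A_{11}=1$ when
$k_1=0$, and $A_{11}\ge1/e>1/3$ always. Hence $(N-1)b\le2q_N/3$, and
$Nb\le q_N$ because $N\ge3$. As $V$ is convex, Jensen's inequality yields
\[
  \E V(Ax)\ge V\bigl((\E A)x\bigr)=(1-Nb)^2V(x)\ge(1-q_N)^2V(x).
\]

Finally, agent~$1$ lies farther than $R$ from the boundary of the square with
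probability tending to one. Given any such position, it has no neighbor with
probability $(1-\pi R^2/N)^{N-1}$, which tends to $e^{-\pi R^2}$. $\Box$

\section{Conclusions}

We have revisited noiseless linear alignment on the independently resampled
hybrid network of Ref.~\cite{shang14}. For this model, the findings are the
following.
\begin{itemize}
\item[(i)] Consensus of headings, and of velocities, follows from the single
  identity~\eqref{eq:key}. The only properties of the network involved are its
  symmetry under relabeling and the possibility of a link.
\item[(ii)] The probability of consensus is one for all $N\ge2$, $k\ge1$ and
  $R>0$. The bound $1-e^{-\pi R^2}$ is therefore valid but not attained.
\item[(iii)] The metric radius governs the speed of convergence. As
  $N\to\infty$, the two bounds in Eq.~\eqref{eq:rate} place the exponential
  decay rate of the mean-square disagreement between $(1-e^{-\pi R^2})/4$ and
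  $2\pi R^2$, whatever the value of $k$. For small $R$ this rate is of order
  $R^2$.
\end{itemize}
When the agents move along their headings instead of being placed afresh,
successive networks are no longer independent. That setting, like the one with
noise, lies outside both the theorems of Ref.~\cite{shang14} and those proved
here.

\end{document}
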